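\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dhom}{d_{\rm hom}}
\newcommand{\dper}{d_{\rm per}}
\newcommand{\dvar}{d_{\rm var}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dimension of Hidden Markov Chains vs.\ Recurrent Neural Networks: whether one more unit suffices is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian process with a rational spectrum can be generated by a linear Recurrent Neural Network (RNN) as well as by a linear Gaussian Hidden Markov Chain (HMC). The number $n$ of hidden units of the smallest RNN is a Hankel rank, and time-varying weights cannot lower it. We ask how many units the smallest HMC has. We first reduce the question to a rank minimization over the covariances of the observation noise. We next show that, for vector observations, the smallest HMC may have to be time-varying, and even aperiodic, although the process is stationary. We finally prove that no algorithm decides whether some HMC with $n+1$ units generates the process, already for observations of dimension ten. By contrast, the question is decidable for $n$ units, and finding the least dimension of a time-invariant HMC is complete for the existential theory of the reals.
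\end{abstract}

\section{Introduction}

Let $(x_t)$ be a zero-mean stationary Gaussian process with values in $\bR^m$ and a rational spectral density. We want to generate this process with as few hidden variables as possible, and two architectures are available. A recurrent neural network (RNN) draws $x_t$ from its hidden state and then feeds $x_t$ back into that state. A hidden Markov chain (HMC) also draws $x_t$ from its hidden state, but the state evolves on its own. This paper is about the number of additional hidden units that the absence of feedback costs, when both models are linear and Gaussian. We begin with what is known.

\subsection{The realization problem}

\subsubsection{Models with feedback}
Feeding back the observation amounts to allowing a correlation between the state noise and the observation noise. This is the setting of stochastic realization theory (SRT) \cite{faurre,lp}. The least dimension $n$ is the rank of a Hankel matrix, and it is attained by the steady-state Kalman predictor, which is a linear RNN. The rank bound also applies to time-varying models, so there is no reason to use them for a stationary process.

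\subsubsection{Models without feedback}
In an HMC the two noises are independent. The special case without observation noise was solved by Akaike \cite{akaike}, and Lindquist and Pavon \cite{pavon} related it to the general theory. Desbouvries, Petetin and Sala\"un \cite{dps}, extending \cite{spd}, placed the HMC and the RNN inside one generative unified model (GUM). For scalar observations and constant parameters, they characterized by a linear matrix inequality the processes that have an HMC of dimension exactly $n$, and they showed that some processes have none.

\subsubsection{Related problems}
Removing independent noise from a covariance matrix so as to lower a rank is also the problem of factor analysis. Tun\c{c}el, Vavasis and Xu \cite{tvx} proved that this problem is NP-hard, and that some variants are complete for the existential theory of the reals ($\exists\bR$). These problems have finitely many unknowns and are thus decidable. In control, it is known that periodic feedback can outperform constant feedback on a time-invariant plant \cite{am,kpt}. Undecidability is known for piecewise affine dynamics \cite{bbkpt,kari} and for real polynomial difference equations \cite{psw}. To our knowledge, neither a gain from time variation nor undecidability has been established for the linear realization of a stationary Gaussian process.

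\subsection{Goal of this paper}

The test of \cite{dps} leads to the following question. \emph{When $n$ units are not enough for an HMC, how many are needed, and can the smallest HMC be taken time-invariant?}

We denote by $\dhom$, $\dper$ and $\dvar$ the least dimension of an HMC whose parameters are respectively constant, periodic, or arbitrary functions of time. All three lie between $n$ and $n+\min(m,n)$. Our answer has three parts.
\begin{itemize}
\item If one of the three dimensions equals $n$, so do the others. For scalar observations they always coincide.
\item For $m=2$ they can differ. We give a process with $n=4$, $\dvar=5$ and $\dper=6$, so that all of its smallest HMC are aperiodic. For every $m$ we also give a process with $\dhom=3m$ and $\dper=2m+1$.
\item For every fixed $m\ge10$, it is undecidable whether $\dvar\le n+1$, and also whether $\dper\le n+1$. This is our main result (Theorem~\ref{th:main}). The dimension $\dhom$ is computable, and the associated decision problem is $\exists\bR$-complete.
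\end{itemize}

Section~\ref{sec:models} defines the models, and Section~\ref{sec:review} collects the published results that we use. In Section~\ref{sec:dimension} we derive a formula for the three dimensions and work out the examples. Computability is the subject of Section~\ref{sec:comp}. The longer proofs are in the Appendix.

\section{Latent models for a stationary vector series}
\label{sec:models}

\subsection{Symbols and densities}

Let $\bT$ be the unit circle. A \emph{symbol} is a real rational $m\times m$ matrix $X(z)$, without pole on $\bT$, such that $X(z)^\top=X(1/z)$. On $\bT$ it expands as $\sum_{k\in\bZ}X_kz^{-k}$, with $X_{-k}=X_k^\top$. It defines a bounded self-adjoint operator
\[
\cT(X)=[X_{s-t}]_{s,t\in\bZ}
\]
on $\ell^2(\bZ,\bR^m)$. We have $\cT(X)\ge0$ if and only if $X\ge0$ on $\bT$, and $\cT(X^{-1})=\cT(X)^{-1}$ when $X$ is invertible on $\bT$. The value $X(0)$ of the rational function at the origin should not be confused with the coefficient $X_0$.

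A \emph{density} is a symbol $\Phi$ that is positive definite on $\bT$. Its coefficients $r_k=\bE[x_{t+k}x_t^\top]$ are the covariances of a stationary Gaussian process, and we write $\Gamma=\cT(\Phi)$. In algorithmic statements, the input is a density whose entries are given as ratios of polynomials, each listed by its rational coefficients.

\subsection{Linear and Gaussian GUM, RNN and HMC}

A GUM of dimension $d$ is a system
\begin{equation}
\label{eq:gum}
\begin{cases}
h_{t+1}=a_th_t+c_tx_t+u_t\\
x_t=b_th_t+v_t
\end{cases}
\qquad t\in\bN,
\end{equation}
with $h_t\in\bR^d$. The vectors $h_0,u_0,v_0,u_1,v_1,\dots$ are independent, zero-mean and Gaussian. The covariances of $u_t$ and $v_t$ are $\alpha_t\ge0$ and $\beta_t\ge0$. The system \emph{realizes} $\Phi$ if $\bE[x_sx_t^\top]=r_{s-t}$ for all $s,t\in\bN$.

The system is an HMC if $c_t=0$ for all $t$. We call it a linear RNN if $\alpha_t=0$ for all $t$. This last model is the D-GUM of \cite{dps}; in particular, its initial state may be random.

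We say that a sequence is of type ${\rm hom}$ if it is constant, of type ${\rm per}$ if it is periodic, and of type ${\rm var}$ in all cases. For each type $\star$, we let $d_\star$ be the least dimension of an HMC that realizes $\Phi$ and whose parameter sequence $(a_t,b_t,\alpha_t,\beta_t)$ is of type $\star$.

\section{A short review of the tools}
\label{sec:review}

\subsection{SRT}
\label{sec:srt}

The following facts can be found in \cite{faurre,lp}. Let $n$ be the rank of the block Hankel matrix $[r_{i+j-1}]_{i,j\ge1}$; then $2n$ is the McMillan degree of $\Phi$. There is a triplet $(H,F,N)$, with $F$ stable and of size $n$, such that
\[
r_k=HF^{k-1}N\qquad(k\ge1).
\]
For $\ell\ge n$, the block column $\mathcal O_\ell=[HF^{i}]_{0\le i<\ell}$ and the block row $\mathcal C_\ell=[F^jN]_{0\le j<\ell}$ have rank $n$. Moreover
\[
\Phi(z)=r_0+H(zI-F)^{-1}N+N^\top(z^{-1}I-F^\top)^{-1}H^\top,
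\]
and the poles of $\Phi$ in the unit disk are the eigenvalues of $F$. So $\Phi$ has no pole at the origin exactly when $F$ is invertible, and in that case
\begin{equation}
\label{eq:phi0}
\Phi(0)=r_0-HF^{-1}N.
\end{equation}

Every density has a stationary innovation model
\begin{equation}
\label{eq:innov}
h_{t+1}=Fh_t+cv_t,\qquad x_t=Hh_t+v_t .
\end{equation}
Since $h_{t+1}=(F-cH)h_t+cx_t$, this is a linear RNN of dimension $n$. No GUM is smaller, even a time-varying one, because the covariance between $(x_s)_{s\ge t}$ and $(x_s)_{s<t}$ factors through $h_t$.

\subsection{Decision problems}
\label{sec:decision}

We use four results.
\begin{enumerate}
\item[(D1)] Consider finitely many disjoint closed unit squares of $\bR^2$ with integer corners, and a rational affine map on each square. It is undecidable whether the resulting partial map has a point that can be iterated forever. This is Kari's form \cite{kari} (see also \cite[Sec.~4]{ak}) of a theorem of Hooper \cite{hooper}.
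\item[(D2)] It is undecidable whether a two-counter machine, started with empty counters, halts \cite{minsky}.
\item[(D3)] It is $\exists\bR$-complete to decide whether rational polynomials of degree at most two have a common zero in the unit ball \cite{schaefer}.
\item[(D4)] First-order sentences over the reals are decidable, and in polynomial time if the number of variables is fixed. One can compute an algebraic point in any nonempty semialgebraic set defined over $\bQ$ \cite{bpr}.
\end{enumerate}

\section{Dimension of the smallest HMC}
\label{sec:dimension}

\subsection{A rank formula}

Among the parameters of an HMC, only the covariances $\beta_t$ matter for our question. We call a sequence $(\beta_t)_{t\in\bZ}$ of symmetric matrices \emph{admissible} if
\[
0\le\diag(\beta_t)\le\Gamma ,
\]
and we set
\[
\rho(\beta)=\rank\begin{bmatrix}r_0-\beta&H\\N&F\end{bmatrix}.
\]
The next result is obtained by applying Akaike's predictor space construction \cite{akaike} to the noise-free part of the observations. It is proved in Appendix~\ref{app:rank}.

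\begin{proposition}
\label{prop:rank}
For each type $\star$,
\[
d_\star=\min\ \max_{t\in\bZ}\rho(\beta_t),
\]
where the minimum is taken over the admissible sequences of type $\star$. The value $\dhom$ is attained by a stationary HMC whose matrix $a$ is stable.
\end{proposition}

\begin{corollary}
\label{cor:bounds}
We have
\[
n\le\dvar\le\dper\le\dhom\le n+\min(m,n).
\]
If $\dvar=n$, then $\dhom=n$. In particular, the three dimensions coincide when $m=1$.
\end{corollary}

\begin{IEEEproof}
The lower bound was seen in Section~\ref{sec:srt}, and the choice $\beta_t=0$ gives $\dhom\le n+m$. In \eqref{eq:innov}, write $v_t=\bE[v_t\mid cv_t]+v_t'$. The Markov chain $(h_t,cv_t)$ is independent of the white noise $(v'_t)$, and $x_t-v'_t$ is a linear function of it. Hence $\dhom\le2n$.

The block $[N\ F]$ has rank $n$. So $\rho(\beta)=n$ means that $[r_0-\beta\ \ H]$ vanishes on the kernel of $[N\ F]$, which is an affine condition on $\beta$. If an admissible sequence satisfies this condition at all times, then so do the admissible sequences $t\mapsto\ell^{-1}\sum_{j=1}^{\ell}\beta_{t+j}$. As $\ell\to\infty$, a subsequence of them converges pointwise to a constant sequence. This limit is admissible and satisfies the condition, so $\dhom=n$.
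\end{IEEEproof}

When $F$ is invertible, a Schur complement and \eqref{eq:phi0} give
\begin{equation}
\label{eq:rho}
\rho(\beta)=n+\rank(\Phi(0)-\beta).
\end{equation}

\begin{remark}
The bound $2n$ is attained. Suppose that $F$ is invertible and that $[H\ N^\top]$ has rank $2n$, which is the generic situation when $m\ge2n$. By \eqref{eq:phi0}, $\Phi(0)-\Phi(0)^\top$ has rank $2n$. So $\Phi(0)-\beta$ has rank at least $n$ for every symmetric $\beta$, and $\dvar=2n$.
\end{remark}

\subsection{Normalized densities}

We say that $\Phi$ is \emph{normalized} if it has no pole at the origin and $\Phi(0)=I$. For such densities, choosing the noise reduces to choosing a subspace at each time.

\begin{corollary}
\label{cor:norm}
Let $\Phi$ be normalized and $0\le e\le m$. Then $d_\star\le n+e$ if and only if there is a sequence $(U_t)_{t\in\bZ}$ of type $\star$ of subspaces of $\bR^m$ of codimension $e$, whose orthogonal projectors $\Pi_t$ satisfy
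\begin{equation}
\label{eq:proj}
\diag(\Pi_t)\le\Gamma .
\end{equation}
Condition \eqref{eq:proj} holds if and only if $I-\Gamma^{-1}\ge0$ on the subspace $\bigoplus_tU_t$.
\end{corollary}

\begin{IEEEproof}
If \eqref{eq:proj} holds, take $\beta_t=\Pi_t$ and use \eqref{eq:rho}. Conversely, let $(\beta_t)$ be admissible with $\rank(I-\beta_t)\le e$. Choose $U_t$ of codimension $e$ in $\ker(I-\beta_t)$. Since $\beta_t\ge0$, we have $\Pi_t\le\beta_t$, which gives \eqref{eq:proj}. Finally, with $\Pi=\diag(\Pi_t)$, condition \eqref{eq:proj} reads $\|\Pi\Gamma^{-1/2}\|\le1$. Taking adjoints, it is equivalent to $\Pi\Gamma^{-1}\Pi\le\Pi$.
\end{IEEEproof}

\subsection{Two worked examples}

\subsubsection{The smallest HMC can be aperiodic}
Let
\[
g(z)=\frac{z+z^{-1}}{3+z^2+z^{-2}},\qquad \phi=\frac1{1-g}.
\]
We have $|g|\le1/2$ on $\bT$ and $g(0)=0$. So $\phi$ is a normalized scalar density, and its Hankel rank is $2$. Since $g(-z)=-g(z)$, the coefficient $g_k$ vanishes for even $k$. Since $g(e^{{\rm i}\omega})$ has the sign of $\cos\omega$, we have $g_1>0$.

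Let the components of $y_t\in\bR^2$ be independent processes with density $\phi$. Let $\Theta$ be the rotation of angle $\theta$, and set $x_t=\Theta^ty_t$. This process is stationary, with $r_k=\phi_k\Theta^k$.

\begin{proposition}
\label{prop:rot}
For this process, $n=4$ and $\dvar=5$. We have $\dper=5$ if $\theta\in\pi\bQ$, and $\dper=6$ otherwise. We have $\dhom=5$ if $\theta\in\frac\pi2+\pi\bZ$, and $\dhom=6$ otherwise.
\end{proposition}

\begin{IEEEproof}
The Hankel matrices of $x$ and $y$ differ by invertible block diagonal factors, so $n=4$. If $(H,F,N)$ is a minimal triplet for $\phi$, then $(H\otimes I,F\otimes\Theta,N\otimes\Theta)$ is one for $x$. By \eqref{eq:phi0}, the density of $x$ is normalized. Moreover
\[
I-\Gamma^{-1}=[g_{s-t}\Theta^{s-t}]_{s,t\in\bZ}.
\]
A positive semidefinite matrix with zero diagonal is zero. So Corollary~\ref{cor:norm} excludes $e=0$. For $e=1$ it asks for lines $U_t$ such that $U_{t+k}\perp\Theta^kU_t$ whenever $g_k\ne0$. The condition for $k=1$ says that $U_{t+1}$ is $U_t$ rotated by $\theta+\pi/2$, and it implies the conditions for all odd $k$. Such a sequence of lines always exists. It is periodic if and only if $\theta\in\pi\bQ$, and constant if and only if $\theta+\pi/2\in\pi\bZ$. Corollary~\ref{cor:bounds} gives the upper bound $6$.
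\end{IEEEproof}

For instance, let $\cos\theta=3/5$. Then $\Theta$ has rational entries, and $\theta\notin\pi\bQ$ because $2\cos\theta$ is not an algebraic integer.

\subsubsection{Independent processes can share one unit}
Let $\Phi=\psi I_m$, where
\[
\psi(z)=1+\frac{2-\varepsilon-z-z^{-1}}{3+z^2+z^{-2}},\qquad\varepsilon=\frac1{10m^2}.
\]
On $\bT$ the denominator lies in $[1,5]$, so
\begin{equation}
\label{eq:psi}
\psi(z)-1\ge\tfrac15|1-z|^2-\varepsilon .
\end{equation}
Thus $\Phi$ is a normalized density, and $n=2m$.

\begin{proposition}
For this process, $\dhom=3m$ and $\dvar=\dper=2m+1$.
\end{proposition}

\begin{IEEEproof}
Since $\Phi(1)<I$, the only constant projector that satisfies \eqref{eq:proj} is zero. So $\dhom=3m$, and $\dvar>2m$ by Corollary~\ref{cor:bounds}. Now let $\Pi_t$ delete the coordinate of index $t$ modulo $m$. By \eqref{eq:psi} and stationarity, \eqref{eq:proj} holds if every $y\in\ell^2(\bZ,\bR)$ satisfies
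\[
\varepsilon\sum_ty_t^2\le\sum_{t\in m\bZ}y_t^2+\frac15\sum_t(y_{t+1}-y_t)^2 .
\]
Compare each $y_t$ with the value of $y$ at the last multiple of $m$. The Cauchy--Schwarz inequality gives
\[
\sum_ty_t^2\le2m\sum_{t\in m\bZ}y_t^2+2m^2\sum_t(y_{t+1}-y_t)^2 ,
\]
which is enough.
\end{IEEEproof}

Here each component needs a third unit, but only once every $m$ steps. A periodic HMC lends the same unit to the components in turn.

\section{Computability of the dimensions}
\label{sec:comp}

\subsection{Homogeneous HMC}

A homogeneous HMC has finitely many parameters, and the problem belongs to real algebraic geometry (the proof is in Appendix~\ref{app:hom}).

\begin{proposition}
\label{prop:hom}
Given $\Phi$ and $d$, it is $\exists\bR$-complete to decide whether $\dhom\le d$. If $m$ is fixed and $\Phi$ has no pole at the origin, $\dhom$ can be computed in polynomial time.
\end{proposition}

By Corollary~\ref{cor:bounds}, one can therefore decide whether $\dvar=n$, and one can compute $\dvar$ when $m=1$.

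\subsection{HMC with one additional unit}

Decidability is lost at the next value of the dimension.

\begin{theorem}
\label{th:main}
Fix $m\ge10$. No algorithm decides, given a normalized density $\Phi\in\bQ(z)^{m\times m}$, whether $\dvar\le n+1$. No algorithm decides whether $\dper\le n+1$ either.
\end{theorem}

We shall build densities for which the direction removed from the observation noise has to carry out a computation as time goes on. The construction has three steps, which are proved in Appendices~\ref{app:dual}, \ref{app:pattern} and \ref{app:network}.

\subsubsection*{Step 1: from positivity to equations}
We first find densities for which inequality \eqref{eq:proj} leaves no slack.

\begin{lemma}
\label{lem:dual}
Let $K$ be a symbol such that
\begin{enumerate}
\item[(i)] at each point of $\bT$, $K$ has one positive eigenvalue and $m-1$ eigenvalues smaller than $-1$;
\item[(ii)] $(I+K(z))^{-1}\to0$ as $z\to0$;
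\item[(iii)] $K_0=0$.
\end{enumerate}
Then $\Phi=I-(I+K)^{-1}$ is a normalized density. It satisfies $d_\star\le n+1$ if and only if there is a sequence $(w_t)_{t\in\bZ}$ of type $\star$ of unit vectors of $\bR^m$ such that
\begin{equation}
\label{eq:bilinear}
w_s^\top K_{s-t}w_t=0\qquad\text{for all }s,t\in\bZ.
\end{equation}
\end{lemma}

\subsubsection*{Step 2: from equations to networks}
System \eqref{eq:bilinear} is quite special. It has one scalar equation per pair of times, it is invariant under time shifts, and $K$ must satisfy (i). It can nevertheless express any system of the following kind.

A \emph{network} has finitely many nodes $\mu$, each with a size $q_\mu\in\{1,2,3\}$, and a set of links. A link $(\mu,\nu,\delta,B)$ consists of two distinct nodes, a delay $\delta\in\{0,1\}$ and a rational $q_\mu\times q_\nu$ matrix $B$. Two nodes are joined by at most one link, whatever its direction. A \emph{trajectory} is a family of nonzero vectors $y_{\mu,l}\in\bR^{q_\mu}$, $l\in\bZ$, such that for every link
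\begin{equation}
\label{eq:link}
y_{\mu,l+\delta}^\top B\,y_{\nu,l}=0\qquad\text{for all }l\in\bZ.
\end{equation}

\begin{lemma}
\label{lem:pattern}
From a network one can compute a symbol $K\in\bQ(z)^{10\times10}$ that satisfies (i)--(iii) and has the following property. System \eqref{eq:bilinear} has a solution in unit vectors if and only if the network has a trajectory, and it has a periodic solution if and only if the network has a periodic trajectory.
\end{lemma}

\subsubsection*{Step 3: from networks to dynamics}
Incidence relations can perform arithmetic. This idea goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{mnev}. Given a rational polynomial $f(\zeta,\zeta')$ in $2q$ variables, we call \emph{$f$-orbit} a sequence $(\zeta_l)_{l\in\bZ}$ in $[0,1]^q$ such that $f(\zeta_l,\zeta_{l+1})=0$ for all $l$.

\begin{lemma}
\label{lem:network}
From $f$ one can compute a network that has a trajectory if and only if there is an $f$-orbit, and a periodic trajectory if and only if there is a periodic $f$-orbit.
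\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Appending independent white components of unit variance to $x_t$ changes neither $n$ nor $d_\star$, so we may take $m=10$. By the three lemmas, it suffices to show that the existence of an $f$-orbit, and that of a periodic $f$-orbit, are undecidable.

For the first problem, take an instance of (D1) with squares $o_i+[0,1]^2$ and maps $\varphi_i$, $1\le i\le R$. For $\zeta=(\sigma,\xi)\in[0,1]\times[0,1]^2$, let $f(\zeta,\zeta')$ be the product over all $i,j$ of
\[
(R\sigma-i)^2+(R\sigma'-j)^2+\|o_j+\xi'-\varphi_i(o_i+\xi)\|^2 .
\]
The $f$-orbits are the two-sided orbits of the partial map. By compactness, one exists if and only if some point can be iterated forever.

For the second problem, take an instance of (D2); see \cite{ko} for related results on periodic orbits. Let $\zeta=(\sigma,\xi_1,\xi_2,\gamma)$. Here $\sigma$ is a rational code of the control state, a counter with value $j$ is coded by $\xi_i=2^{-j}$, and $\gamma\in[0,1]^2$ is a clock. Each branch of an instruction fixes $\sigma$ and $\sigma'$, leaves one counter unchanged, and imposes on the other one
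\begin{itemize}
\item $\xi_i'=\xi_i/2$ for an increment;
\item $\xi_i'=\xi_i=1$ for a successful zero test;
\item $\xi_i'=2\xi_i$ for a decrement, which is impossible in $[0,1]$ when the counter is empty.
\end{itemize}
In all these branches we require that $\gamma$ lie on the circle inscribed in $[0,1]^2$, and that $\gamma'$ be $\gamma$ rotated along this circle by $\arccos(3/5)$. One more branch leads from the halting state to the initial configuration, with the clock at $(1,1/2)$. Let $f$ be the product, over the branches, of the sum of the squares of their equations.

If the machine halts, there is a periodic $f$-orbit. Conversely, the rotation has infinite order, so a periodic $f$-orbit uses the last branch. It then follows the true computation, and by periodicity it reaches the halting state again.
\end{IEEEproof}

\begin{remark}
The densities in Theorem~\ref{th:main} are generated by linear RNN with $n$ units and constant real algebraic weights, which can be computed from $\Phi$ by (D4). So the theorem also holds when the input is the RNN. On the same densities, $\dhom$ is computable in polynomial time by Proposition~\ref{prop:hom}.
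\end{remark}

\begin{remark}
Let $d(T)$ be the least dimension of an HMC that reproduces the law of $(x_0,\dots,x_T)$. This number is nondecreasing in $T$, and computable by (D4). It equals $\dvar$ for large $T$: it suffices to apply the first half of Appendix~\ref{app:rank} to models of horizon $2T$, shifted by $T$. Theorem~\ref{th:main} thus shows that the horizon at which $d(T)$ stops growing has no computable bound. Likewise, the problem is decidable for each given period, so the period needed to attain $\dper$ has no computable bound.
\end{remark}

\section{Conclusion}

We studied the number of units that an HMC needs in order to reproduce a stationary linear RNN with $n$ units. In the setting of \cite{dps}, where the observations are scalar or no unit is added, constant parameters entail no loss. With vector observations and one additional unit, the smallest HMC can be periodic or aperiodic, and its existence is undecidable. The independence of the two noises is therefore enough to turn the minimal realization problem, which is otherwise a rank computation, into a problem that no algorithm solves. Our results concern exact realization by linear Gaussian models. We do not know whether $\dvar$ is computable for $2\le m\le9$.

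\appendix

We use the following notion several times. A \emph{limit shift} of a bounded sequence $(w_t)$, indexed by $\bN$ or $\bZ$, is a two-sided sequence $w'_t=\lim_jw_{t+t_j}$, where $t_j\to+\infty$. Any sequence $t_j\to+\infty$ has a subsequence along which the limit exists. A periodic sequence, extended to $\bZ$, is a limit shift of itself. So a limit shift of the same type can always be chosen.

\subsection{Proof of Proposition~\ref{prop:rank}}
\label{app:rank}

Suppose that a process $(s_t)$ has covariance $r_{t-t'}$ at times $t\ne t'$, and variance $r_0-\beta_t$. The covariance between $(s_t,\dots,s_{t+\ell})$ and $(s_t,\dots,s_{t-\ell})$ is
\begin{equation}
\label{eq:cross}
\begin{bmatrix}I&0\\0&\mathcal O_\ell\end{bmatrix}
\begin{bmatrix}r_0-\beta_t&H\\N&F\end{bmatrix}
\begin{bmatrix}I&0\\0&\mathcal C_\ell\end{bmatrix},
\end{equation}
which has rank $\rho(\beta_t)$ for all $\ell\ge n$.

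\subsubsection{From an HMC to an admissible sequence}
Let an HMC of dimension $d$ and type $\star$ realize $\Phi$. Then $s_t=b_th_t$ has the above covariances. Hence $\Gamma-\diag(\beta_t)\ge0$ on finitely supported sequences indexed by $\bN$, and in particular $0\le\beta_t\le r_0$. For $i\ge0$, $s_{t+i}$ is a linear function of $h_t$ plus a vector independent of $s_0,\dots,s_t$. So \eqref{eq:cross} has rank at most $d$, and $\rho(\beta_t)\le d$ for $t\ge n$. All these conditions are closed. A limit shift of $(\beta_t)$ of type $\star$ is therefore admissible and satisfies $\rho\le d$ at all times.

\subsubsection{From an admissible sequence to an HMC}
Let $(\beta_t)$ be admissible and $d=\max_t\rho(\beta_t)$. Let $(s_t)_{t\in\bZ}$ be a zero-mean Gaussian process with covariance $\Gamma-\diag(\beta_t)$. Let the Gaussian vectors $v_t$ have covariances $\beta_t$, and be independent of each other and of $(s_t)$. Then $x_t=s_t+v_t$ has density $\Phi$.

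Let $\mathcal S_t$ be the closed linear span of the components of $s_{t'}$, $t'\le t$, and let $E_t$ be the orthogonal projection onto $\mathcal S_t$. Let $\mathcal X_t$ be the span of the components of $E_ts_{t'}$, $t'\ge t$. A linear combination of present and future components has zero projection exactly when it is uncorrelated with all $s_{t'}$, $t'\le t$. So \eqref{eq:cross} gives $\dim\mathcal X_t=\rho(\beta_t)$.

Let $h_t\in\bR^d$ consist of an orthonormal basis of $\mathcal X_t$, padded with zeros. The components of $s_t$ lie in $\mathcal X_t$, so $s_t=b_th_t$ for some $b_t$. Since $E_tE_{t+1}=E_t$, we have $E_t\mathcal X_{t+1}\subset\mathcal X_t$, so $E_th_{t+1}=a_th_t$ for some $a_t$. The components of $u_t=h_{t+1}-a_th_t$ lie in $\mathcal S_{t+1}$ and are orthogonal to $\mathcal S_t$. Hence $h_0,u_0,u_1,\dots$ are independent, and we have an HMC of dimension $d$.

If $(\beta_t)$ has period $p$, the shift of $(s_t)$ by $p$ is a unitary map that sends $\mathcal X_t$ onto $\mathcal X_{t+p}$. Transporting the bases by this map gives parameters of period $p$. If $p=1$, no padding occurs and $(h_t)$ is stationary. Since $r_k\to0$, the powers of the shift tend weakly to zero. Hence $a^k=\bE[h_kh_0^\top]\to0$, and $a$ is stable.

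\subsection{Proof of Proposition~\ref{prop:hom}}
\label{app:hom}

The integer $n$ is half a McMillan degree, and is computed in polynomial time by linear algebra. We may assume $d\le n+m$.

\subsubsection{Upper bounds}
By Proposition~\ref{prop:rank}, $\dhom\le d$ if and only if there are $a$ of size $d$, $b$, $\alpha\ge0$, $\beta\ge0$ and $P\ge0$ such that $P-aPa^\top=I$ and
\[
\Phi(z)=\beta+b(zI-a)^{-1}\alpha(z^{-1}I-a^\top)^{-1}b^\top .
\]
Both sides have polynomially bounded degree. It is thus enough to impose the identity at polynomially many points of $\bT$ with rational coordinates, using auxiliary unknowns for the inverses. Semidefinite matrices are written as Gram matrices. This gives an existential sentence of polynomial size.

If $\Phi$ has no pole at the origin, then by \eqref{eq:rho} we look for $\beta$ with $\rank(\Phi(0)-\beta)\le d-n$ and $0\le\beta\le\Phi(z)$ for all $z\in\bT$. For fixed $m$, these conditions on minors form a sentence with a fixed number of variables, and (D4) applies.

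\subsubsection{Hardness}
Take an instance of (D3) in the variable $\xi$. Homogenize its equations to degree two with a variable $\xi_0$, and add the equation $\xi_0^2=\|\xi\|^2+\xi_*^2$, where $\xi_*$ is a new variable. We obtain rational symmetric $m\times m$ matrices $Q_1,\dots,Q_R$. The instance is positive if and only if some $y\ne0$ satisfies $y^\top Q_jy=0$ for all $j$. Let
\[
G(z)=\frac{\varepsilon}{3+z^{2R}+z^{-2R}}\sum_{j=1}^R(z^{2j-1}+z^{1-2j})Q_j ,
\]
where $1/\varepsilon$ is four times the sum of the absolute values of all entries of the $Q_j$. Then $\|G\|\le1/2$ on $\bT$ and $G(0)=0$. So $\Phi=(I-G)^{-1}$ is a normalized density, computable in polynomial time.

By Corollary~\ref{cor:norm}, $\dhom\le n+m-1$ if and only if some real $y\ne0$ satisfies $y^\top Gy\ge0$ on $\bT$. Since $G(-z)=-G(z)$, this means $y^\top Gy=0$ on $\bT$, that is, $y^\top Q_jy=0$ for all $j$.

\subsection{Proof of Lemma~\ref{lem:dual}}
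\label{app:dual}

An eigenvalue $\kappa$ of $K$ gives the eigenvalue $\kappa/(1+\kappa)$ of $\Phi$, which is positive by (i). By (ii), $\Phi$ is normalized.

Let $M=I+K$. For a sequence $w$ of unit vectors, let $W=\diag(w_t)$, whose blocks have size $m\times1$, and set
\begin{align*}
A_1(w)&=WW^\top-\cT(M^{-1}),\\
A_2(w)&=W^\top\cT(M)W-I=[w_s^\top K_{s-t}w_t]_{s,t\in\bZ}.
\end{align*}
Apply Corollary~\ref{cor:norm} with $\Pi_t=I-w_tw_t^\top$. It shows that $d_\star\le n+1$ if and only if $A_1(w)\ge0$ for some $w$ of type $\star$. By (iii), $A_2(w)$ has zero diagonal, so \eqref{eq:bilinear} is equivalent to $A_2(w)\ge0$. It is therefore enough to prove the following claim: \emph{if one of $A_1(w)$, $A_2(w)$ is positive semidefinite, then the other operator is positive semidefinite at every limit shift of $w$.}

\subsubsection{Circulant approximation}
Fix a window of $\ell$ consecutive times, which we number $0,\dots,\ell-1$. For a symbol $X$, let $X^\circ$ be the block circulant matrix with blocks $\sum_{j\in\bZ}X_{s-t+j\ell}$. The discrete Fourier transform makes it block diagonal, and the diagonal blocks are the values of $X$ at the $\ell$-th roots of unity. Hence $(M^{-1})^\circ=(M^\circ)^{-1}$, and by (i) this matrix has exactly $\ell$ positive eigenvalues.

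Write $X_k=H_XF_X^{k-1}N_X$ for $k\ge1$, with $F_X$ stable and of size $n_X$. For $0\le s,t<\ell$,
\[
\sum_{j\ge1}X_{s-t+j\ell}=H_XF_X^s\,(I-F_X^\ell)^{-1}F_X^{\ell-1-t}N_X .
\]
These blocks form a matrix of rank at most $n_X$, and the terms $j\le-1$ form its transpose. So $X^\circ$ differs from the section of $\cT(X)$ on the window by a matrix of rank at most $2n_X$.

\subsubsection{Counting negative eigenvalues}
Restrict $W$ to the window. We count the positive eigenvalues of
\[
\begin{bmatrix}(M^\circ)^{-1}&W\\W^\top&I_\ell\end{bmatrix}
\]
through each of its two Schur complements, using the additivity of inertia. Both diagonal blocks are invertible and have $\ell$ positive eigenvalues. Hence
\[
WW^\top-(M^\circ)^{-1}\quad\text{and}\quad W^\top M^\circ W-I_\ell
\]
have the same number of negative eigenvalues. Consequently, the numbers of negative eigenvalues of the sections of $A_1(w)$ and $A_2(w)$ differ by at most $C=2n_M+2n_{M^{-1}}$. This bound does not depend on the window.

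\subsubsection{Passing to the limit}
Suppose that one of the two operators is positive semidefinite, and call the other one $A(w)$. Every section of $A(w)$ has at most $C$ negative eigenvalues. So the negative part $A_-$ of $A(w)$ has rank at most $C$. Indeed, $A(w)$ would otherwise be negative definite on a subspace of dimension $C+1$, and by truncation on such a subspace made of finitely supported sequences.

Let $w'$ be the limit shift of $w$ along $(t_j)$. Let $y$ be finitely supported, and let $y^{(j)}_t=y_{t-t_j}$. The vectors $y^{(j)}$ tend weakly to zero, so $A_-y^{(j)}\to0$. Therefore
\[
\langle y,A(w')y\rangle=\lim_j\langle y^{(j)},A(w)y^{(j)}\rangle\ge0 ,
\]
which proves the claim.

\subsection{Proof of Lemma~\ref{lem:pattern}}
\label{app:pattern}

We force the supports of the vectors $w_t$ to follow a periodic pattern, in which each node of the network owns one time slot. The ten coordinates $w_t(j)$ are indexed by
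\[
J=\{-7,-5,-3,-1,0,1,3,5,7,9\}.
\]

\subsubsection{The pattern}
Number the nodes $1,\dots,V$. Let $\tau_\mu=20\cdot2^\mu$ and $p=4\tau_V+1$. Then $p$ is odd, and the differences $\tau_\mu-\tau_\nu$, for ordered pairs $\mu\ne\nu$, are nonzero and distinct modulo $p$.

We define sets $J_t\subset J$ of period $p$ in $t$. Let $J_0=\{0\}$. For $0<t<p$, let $J_t=\{1\}$ if $t$ is odd and $J_t=\{-1\}$ if $t$ is even, except at the following seven even times for each $\tau=\tau_\mu$:
\[
\begin{array}{l|l|l}
t&J_t&t+J_t\\\hline
\tau&\{5,7,9\}&\tau+\{5,7,9\}\\
\tau+2&\{-3\}&\{\tau-1\}\\
\tau+4&\{-3\}&\{\tau+1\}\\
\tau+6&\{-3\}&\{\tau+3\}\\
\tau+8&\{3\}&\{\tau+11\}\\
\tau+10&\{-5,-3,-1\}&\tau+\{5,7,9\}\\
\tau+12&\{-7,-5,-3\}&\tau+\{5,7,9\}
\end{array}
\]
If $q_\mu<3$, we keep only the first $q_\mu$ elements of $J_{\tau_\mu}$. The pattern has four properties.
\begin{enumerate}
\item[(P1)] The index $0$ occurs only at times $t\equiv0\pmod p$. The indices $5,7,9$ occur only at times congruent to some $\tau_\mu$.
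\item[(P2)] If $1\in J_t$, then $J_t=\{1\}$.
\item[(P3)] $J_t$ and $J_{t+1}$ are disjoint. If neither is $\{0\}$, then exactly one of them is $\{1\}$.
\item[(P4)] The sets $t+J_t$, $t\in\bZ$, are pairwise disjoint, except within each triple of times $\tau_\mu+lp+\{0,10,12\}$.
\end{enumerate}
For (P4), note that in one period the time $0$ uses the position $0$, the odd times use the even positions $2,\dots,p-1$, and the other even times use the odd positions. The seven times of the table use the same seven odd positions as they would under the default rule.

A triple $(i,j,k)\in J^2\times\bZ$ is \emph{forbidden} if there is no $t$ with $i\in J_{t+k}$ and $j\in J_t$. This depends on $k$ only modulo $p$.

\subsubsection{The symbol}
We define four symbols, each with a zero coefficient at lag $0$.
\begin{itemize}
\item $K^{(0)}(z)$ has entry $z^{i-j}$ at each position $(i,j)$ with $i\ne j$, and zero diagonal. On $\bT$ it equals $\chi\chi^*-I$ with $\chi=(z^i)_{i\in J}$. So its eigenvalues are $9$, once, and $-1$, nine times. Its lags satisfy $|k|\le16$.
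\item $K^{(1)}$ encodes the links. A link $(\mu,\nu,\delta,B)$ is given the lag $k=\tau_\mu-\tau_\nu+\delta p$. We let $K^{(1)}_k$ be $B$ on $J_{\tau_\mu}\times J_{\tau_\nu}$ and zero elsewhere, and $K^{(1)}_{-k}$ be its transpose. The lags $\pm k$ of all the links are distinct and satisfy $16<|k|<2p$. All other coefficients are zero.
\item $K^{(2)}$ enforces the pattern. Choose $100$ distinct rationals $\lambda_{ij}\in(0,1)$. For $k\ge1$, the entry $(i,j)$ of $K^{(2)}_k$ is $\lambda_{ij}^k$ if $(i,j,k)$ is forbidden, and $0$ otherwise. The entry $(i,j)$ of $\sum_{k\ge1}K_k^{(2)}z^{-k}$ is a sum of terms
\[
\frac{(\lambda_{ij}/z)^k}{1-(\lambda_{ij}/z)^p},\qquad1\le k\le p .
\]
So $K^{(2)}$ is rational, and bounded near $z=0$.
\item $K^{(3)}(z)=(z^L+z^{-L})I$, with $L=2p+1$.
\end{itemize}
Summing the absolute values of the coefficients gives a rational $\varepsilon>0$ such that $\varepsilon\|K^{(1)}+K^{(2)}+K^{(3)}\|<1$ on $\bT$. We set
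\[
K=2K^{(0)}+\varepsilon\big(K^{(1)}+K^{(2)}+K^{(3)}\big).
\]
On $\bT$, one eigenvalue of $K$ exceeds $17$ and nine are smaller than $-1$, which is (i). As $z\to0$ we have $z^L(I+K(z))\to\varepsilon I$, which gives (ii). Condition (iii) is clear.

\subsubsection{From a trajectory to a solution}
Scale the vectors of a trajectory to unit length. We define unit vectors $w_t$, supported in $J_t$, through the sequences
\[
\tilde w_t=\sum_{j\in J}w_t(j)\,\mathbf e_{t+j}\in\ell^2(\bZ),
\]
where $(\mathbf e_t)$ is the canonical basis. For $t=\tau_\mu+lp$, the coordinates of $w_t$ on $J_t$ are those of $y_{\mu,l}$. We then choose $w_{t+10}$ and $w_{t+12}$ so that $\tilde w_t,\tilde w_{t+10},\tilde w_{t+12}$ is an orthonormal basis of the span of $\mathbf e_{t+5},\mathbf e_{t+7},\mathbf e_{t+9}$. At all other times $J_t$ is a singleton, and $w_t$ is the corresponding basis vector. If the trajectory is periodic, these choices can be made periodically.

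Each of the four symbols satisfies \eqref{eq:bilinear}.
\begin{itemize}
\item For $s\ne t$, we have $w_s^\top K^{(0)}_{s-t}w_t=\langle\tilde w_s,\tilde w_t\rangle$, which is zero by (P4) and the construction.
\item Let $k$ be the lag of a link $(\mu,\nu,\delta,B)$. By (P1), $w_{t+k}^\top K_k^{(1)}w_t$ vanishes unless $t+k$ and $t$ are congruent to some $\tau_{\mu'}$ and $\tau_{\nu'}$. Since the differences are distinct modulo $p$, we then have $(\mu',\nu')=(\mu,\nu)$, and the equation is \eqref{eq:link}.
\item The equations of $K^{(2)}$ hold because $w_t$ is supported in $J_t$.
\item Those of $K^{(3)}$ hold by (P3), since $L\equiv1\pmod p$.
\end{itemize}

\subsubsection{From a solution to a trajectory}
Let $w$ solve \eqref{eq:bilinear}. Call a pair $(i,j)$ \emph{clean} if $w_s(i)w_t(j)=0$ for all $s,t\in\bZ$ such that $(i,j,s-t)$ is forbidden. A limit shift of $w$ is again a solution, and clean pairs remain clean.

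We first make all pairs clean, in decreasing order of $\lambda_{ij}$. Suppose that the pairs preceding $(i,j)$ are clean. At a lag $k>L$, only $K^{(2)}$ contributes to \eqref{eq:bilinear}, and the clean pairs contribute zero. Dividing by $\lambda_{ij}^k$, we find $\vartheta<1$ such that
\[
|w_{t+k}(i)\,w_t(j)|\le100\,\vartheta^k
\]
for all $t$ and all $k>L$ with $(i,j,k)$ forbidden. Let $w'$ be a limit shift of $w$ along multiples $t_l$ of $p$. If $(i,j,s-t)$ is forbidden, then
\[
w'_s(i)\,w'_t(j)=\lim_{l}\ \lim_{l'}\ w_{s+t_{l'}}(i)\,w_{t+t_l}(j)=0 .
\]
So $(i,j)$ is clean for $w'$. After $100$ such steps we have a solution, still denoted $w$, for which all pairs are clean. If the initial solution is periodic, we take the $t_l$ to be multiples of its period as well, so that it is left unchanged.

We next show that $w_{t_0}(0)\ne0$ for some $t_0$. Otherwise, choose for each $t$ an index $j_t\ne0$ with $w_t(j_t)\ne0$. No triple $(j_s,j_t,s-t)$ is forbidden. By (P3), exactly one of $j_t$ and $j_{t+1}$ equals $1$. By (P2), $j_t=1$ if and only if $j_{t+p}=1$. This is impossible because $p$ is odd.

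Shift $w$ so that $t_0=0$. By (P1), the triple $(i,0,t)$ is forbidden whenever $i\notin J_t$. So every $w_t$ is supported in $J_t$. Let $y_{\mu,l}\ne0$ consist of the coordinates of $w_{\tau_\mu+lp}$ on $J_{\tau_\mu}$. At the lag of a link, $K^{(0)}$ and $K^{(3)}$ have zero coefficient and $K^{(2)}$ contributes zero. So \eqref{eq:bilinear} gives \eqref{eq:link}, and $(y_{\mu,l})$ is a trajectory. It is periodic if $w$ is.

\subsection{Proof of Lemma~\ref{lem:network}}
\label{app:network}

A node of size two, with vector $y=(y_0,y_1)$, holds the \emph{value} $y_1/y_0\in\bR\cup\{\infty\}$. We write $g=(g_0,g_1,g_2)$ for the vector of a node of size three. Each bilinear equation below is one link, with zero delay unless stated otherwise.

\subsubsection{Copies and constants}
The link $y_0y_1'=y_1y_0'$ gives two nodes the same value. With delay one, it makes one node hold at time $l$ the value of the other at time $l+1$. A link to a new node of size one can impose $y_1=\kappa y_0$, that is, any rational value $\kappa$.

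\subsubsection{Sums and products}
Let two distinct nodes $y,y'$ hold finite values $\xi,\xi'$, and let $g$ and $y''$ be new nodes. The links
\[
g_1y_0=g_0y_1,\quad g_2y'_0=g_0y'_1,\quad(g_1+g_2)y''_0=g_0y''_1
\]
hold exactly when $g$ is proportional to $(1,\xi,\xi')$ and $y''$ holds $\xi+\xi'$. The links
\begin{equation}
\label{eq:prod}
g_1y_0=g_0y_1,\quad g_2y'_0=g_1y'_1,\quad g_2y''_0=g_0y''_1
\end{equation}
hold exactly when $g$ is proportional to $(1,\xi,\xi\xi')$ and $y''$ holds $\xi\xi'$.

\subsubsection{Variables in $[0,1]$}
Take four new nodes $y,y',g,y''$. Make $y'$ a copy of $y$, and impose the first two links of \eqref{eq:prod}. They hold exactly when $g$ is proportional to $(y_0^2,y_0y_1,y_1^2)$, including in the case $y_0=0$. The link $(g_0+g_2)y''_1=g_2y''_0$ then gives $y''$ the value $y_1^2/(y_0^2+y_1^2)$. As $y$ varies, this value ranges over $[0,1]$.

\subsubsection{The network}
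We create $q$ variables in $[0,1]$, which hold $\zeta_l$, and their delayed copies, which hold $\zeta_{l+1}$. We evaluate $f(\zeta_l,\zeta_{l+1})$ with constants, sums and products, copying an operand whenever an operation uses it twice. By induction, all values in this evaluation are finite. We finally impose the value $0$ on the result. No pair of nodes receives two links.

Every trajectory of this network gives an $f$-orbit, and every $f$-orbit extends to a trajectory. A periodic trajectory gives a periodic orbit. A periodic orbit extends to a periodic trajectory, by repeating the choices made over one period.

\end{document}
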